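# A Short Proof That a Universal Inductive Inference Machine Exists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a countable, effectively presented first-order language. Osherson, Stob and Weinstein proved that one Turing machine, given an oracle for a theory $T$, finds in the limit the truth-value of a sentence in all countable models of $T$ whenever any scientist can do so. A short proof of this theorem is given. The machine assumes that configurations not yet observed do not exist, and follows the first proof that settles the question from these assumptions and $T$. Its universality follows from the completeness theorem and one elementary lemma.

## 1 Introduction

A paradigm of inductive inference says what a scientist observes, what it conjectures, and when it succeeds. In the paradigms that descend from Gold (1967), success consists in being right from some point on. Kelly (1996) and Martin & Osherson (1998) give book-length treatments.

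Building on Glymour (1985) and others, Osherson, Stob & Weinstein (1989; henceforth OSW) studied a paradigm in which the scientist observes the atomic facts about a countable model of a theory $T$ and conjectures the truth-value of a sentence $\theta$. Their main theorem provides one oracle machine that succeeds on every pair $T,\theta$ on which any scientist succeeds, computable or not. The present paper gives a simpler proof of that theorem, with no added hypothesis. Section 2 recalls the paradigm and Section 3 contains the whole proof. Section 4 recovers two variants of the theorem, also due to OSW. Their characterization of first-order logic is a separate result and is not treated here.

The original proof first reduces the problem to a one-sided notion of success, which it then characterizes by existential-universal sentences. This takes five lemmas, among them a locking lemma whose construction maintains five conditions at once. OSW (1992) return to universal methods, and Martin & Osherson (1998, Ch. 3) organize the subject around locking pairs, "tip-offs," and again existential-universal sentences. (The last two works are described from memory.) Related characterizations pass through infinitary logic. Bazhenov, Fokina & San Mauro (2020) characterize the learnable countable families of structures by infinitary $\Sigma_2$ sentences, and Harrison-Trainor & Kretschmer (2023) show how to return from infinitary to finitary quantifier complexity.

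The proof below needs no one-sided notion, no locking sequence, and no reduction of $\theta$ to existential-universal sentences. Three choices account for the saving.

(a) The machine searches through proofs, and allows all unrefuted assumptions as premises. One search serves both $\theta$ and $\neg\theta$, and nothing is remembered about earlier conjectures.

(b) The completeness theorem is applied once, to all the true assumptions together. Only one rival structure has to be considered, where OSW need one for each finite assignment.

(c) A competing scientist is tested only on data streams determined by a listing of the universe. The diagonal argument then has only to list every element.

The ingredients are not new. Following the first surviving candidate is Gold's identification by enumeration, and the machine of OSW already applies it to universal formulas. Treating the unobserved as false recalls the closed world assumption of Reiter (1978). The data streams in (c) are the diagrams of tuples used in computable structure theory (Montalbán, 2021, Ch. 1). Our lemma is implicit in OSW's proofs of their (13) and (24), and is close to a necessary condition in Cipriani & Rossegger (2025, Theorem 4). Its last step is the alternation used by Blum & Blum (1975). What is offered here is the arrangement, which lets the intermediate results drop out.

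## 2 Paradigm

The definitions are those of OSW. Let $\mathcal L$ be a countable first-order language with identity, with variables $v_1,v_2,\dots$. It may have constants and function symbols. As OSW do when they enumerate formulas, we take its syntax to be effectively presented. "Countable" includes "finite."

SEN is the set of sentences. BAS is the set of atomic formulas and their negations, and SEQ is the set of finite sequences over BAS. For $T\subseteq\mathrm{SEN}$, the countable models of $T$ form the class $\mathrm{MOD}_C(T)$. An assignment to a structure $\mathcal S$ is *complete* if it maps the variables onto $|\mathcal S|$.

(1) DEFINITION: Let $g$ be an assignment to $\mathcal S$. An *environment for $\mathcal S$ via $g$* is an infinite sequence $e$ whose range is $\{\beta\in\mathrm{BAS}\mid\mathcal S\models\beta[g]\}$. An *environment for $\mathcal S$* is one for $\mathcal S$ via some complete assignment. The first $n$ members of $e$ form the sequence $\bar e_n$.

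A *scientist* is a partial function $\Psi$ from $\mathrm{SEN}\times\mathrm{SEQ}$ to $\{t,f\}$, not necessarily computable. With $\theta$ fixed, $\Psi$ *stabilizes to $r$ on $e$* if $\Psi(\theta,\bar e_n)=r$ for all but finitely many $n$. An undefined value counts as different from $r$.

(2) DEFINITION: $\Psi$ *detects* $\theta$ in a class $\mathcal K$ of countable structures if, for each $\mathcal S\in\mathcal K$ and on each environment for $\mathcal S$, it stabilizes to the truth-value of $\theta$ in $\mathcal S$. If some scientist does so, $\theta$ is *detectable in $\mathcal K$*.

(3) EXAMPLE (cf. OSW, Example (5)): Let $T$ say that $<$ is a strict linear order with a first or a last element but not both. Let $\theta$ say that there is a first element. List the formulas "nothing is below $v_i$" and "nothing is above $v_i$." A scientist may take the earliest one to which it has seen no counterexample, and answer $t$ or $f$ according to its kind. It eventually settles on a true formula, so it detects $\theta$ in $\mathrm{MOD}_C(T)$. The universal machine generalizes this method.

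## 3 A universal scientist

For an oracle machine $M$, let $M^T$ be the scientist that $M$ computes with oracle $T$. The following is Theorem (8) of OSW, together with their observation that the machine can be taken total.

(4) THEOREM: There is an oracle machine $M$ such that for all $T\subseteq\mathrm{SEN}$ and $\theta\in\mathrm{SEN}$, $M^T$ is total, and $M^T$ detects $\theta$ in $\mathrm{MOD}_C(T)$ provided that $\theta$ is detectable in $\mathrm{MOD}_C(T)$.

The only result we cite is Gödel's completeness theorem in its form for countable models (see Enderton, 2001, Secs. 2.5–2.6). Listing the hypotheses and conclusions of all formal deductions puts it as follows.

(5) FACT: There is an effective list of *inferences*, each consisting of finitely many formulas (its premises) and one formula (its conclusion), such that for every set $\Gamma$ of formulas and every formula $\varphi$ the following are equivalent:

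(a) some inference has its premises in $\Gamma$ and has conclusion $\varphi$;

(b) $\mathcal U\models\varphi[h]$ whenever $\mathcal U$ is countable and $\mathcal U\models\Gamma[h]$.

The machine's assumptions will be formulas of the following kind.

(6) DEFINITION: A *denial* is a formula $\neg\exists\bar y(\beta_1\wedge\dots\wedge\beta_k)$ with each $\beta_i\in\mathrm{BAS}$. It may have free variables. It is *refuted by* $\sigma\in\mathrm{SEQ}$ if some substitution of variables for $\bar y$ turns every $\beta_i$ into a member of $\sigma$. The set of denials true in $\mathcal S$ under $g$ is denoted $\Delta(\mathcal S,g)$.

Refutation is decidable, since only the variables occurring in $\sigma$ need be tried. The theorem follows from one lemma.

(7) LEMMA: Let $\mathcal S$ and $\mathcal U$ be countable, let $g$ be a complete assignment to $\mathcal S$, and let $h$ be any assignment with $\mathcal U\models\Delta(\mathcal S,g)[h]$. Fix $\theta\in\mathrm{SEN}$ and $r\in\{t,f\}$. If a scientist $\Psi$ stabilizes to $r$ on every environment for $\mathcal S$, then it stabilizes to $r$ on some environment for $\mathcal U$.

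PROOF OF THEOREM (4) FROM LEMMA (7): Call an inference *acceptable at $\sigma$* if each of its premises belongs to $T$ or is a denial not refuted by $\sigma$. The machine is as follows.

> On input $(\theta,\sigma)$, look among the first $\mathit{length}(\sigma)$ inferences for the earliest that is acceptable at $\sigma$ and has conclusion $\theta$ or $\neg\theta$. Answer $t$ if there is one and its conclusion is $\theta$. Otherwise answer $f$.

This is a finite search using the oracle $T$, so $M^T$ is total.

Let $\mathcal S\in\mathrm{MOD}_C(T)$, and let $e$ be an environment for $\mathcal S$ via a complete assignment $g$. Call an inference *grounded* if its premises lie in $T\cup\Delta(\mathcal S,g)$.

*If some grounded inference has conclusion $\theta$ or $\neg\theta$, then $M^T$ stabilizes correctly on $e$.* Every element of $\mathcal S$ is named by a variable, so a denial is false under $g$ exactly when some $\bar e_n$ refutes it. Hence a grounded inference is acceptable at every $\bar e_n$, and any other inference is acceptable at only finitely many. From some point on, therefore, $M^T$ selects the earliest grounded inference with conclusion $\theta$ or $\neg\theta$. Its premises are true in $\mathcal S$ under $g$, so its conclusion is true in $\mathcal S$.

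*If some $\Psi$ detects $\theta$ in $\mathrm{MOD}_C(T)$, then such an inference exists.* Let $r$ be the truth-value of $\theta$ in $\mathcal S$, so that $\Psi$ stabilizes to $r$ on every environment for $\mathcal S$. Take any countable $\mathcal U$ and any $h$ with $\mathcal U\models (T\cup\Delta(\mathcal S,g))[h]$. By Lemma (7), $\Psi$ stabilizes to $r$ on some environment for $\mathcal U$. Since $\mathcal U\in\mathrm{MOD}_C(T)$, the truth-value of $\theta$ in $\mathcal U$ is $r$. By Fact (5), whichever of $\theta,\neg\theta$ is true in $\mathcal S$ is the conclusion of a grounded inference. ■

PROOF OF LEMMA (7): List the atomic formulas as $\alpha_1,\alpha_2,\dots$ so that the variables of $\alpha_i$ are among $v_1,\dots,v_i$, padding the list with $v_1=v_1$ as needed. Let $a$ be a finite or infinite sequence of elements of a structure $\mathcal A$. Define $D_{\mathcal A}(a)$ to be the sequence of the same length whose $i$th member is whichever of $\alpha_i,\neg\alpha_i$ holds of $a_1,\dots,a_i$. Initial segments of $a$ yield the initial segments of $D_{\mathcal A}(a)$. If $a$ is infinite and lists all of $|\mathcal A|$, repetitions allowed, then $D_{\mathcal A}(a)$ is an environment for $\mathcal A$.

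Suppose that $\Psi$ stabilizes to $r$ on no environment for $\mathcal U$. We show:

(8) Every finite sequence $a$ over $|\mathcal S|$ has a finite extension $ac$ over $|\mathcal S|$ with $\Psi(\theta,D_{\mathcal S}(ac))\neq r$.

Since $g$ is complete, $a=g(\bar x)$ for some sequence $\bar x$ of variables. Let $a'=h(\bar x)$, and continue $a'$ to an infinite list of all of $|\mathcal U|$. By our supposition, this list has an initial segment $a'b$, with $b$ nonempty, such that $\Psi(\theta,D_{\mathcal U}(a'b))\neq r$. Let $\delta(v_1,\dots,v_n)$ be the conjunction of $D_{\mathcal U}(a'b)$, where $n$ is the length of $a'b$. Let $\bar y$ be distinct new variables, one for each term of $b$. The denial
$$\neg\exists\bar y\,\delta(\bar x,\bar y)$$
is false in $\mathcal U$ under $h$, as $b$ witnesses. So it is not in $\Delta(\mathcal S,g)$, which means that it is false in $\mathcal S$ under $g$. Thus $ac$ satisfies $\delta$ for some $c$ over $|\mathcal S|$. Then $D_{\mathcal S}(ac)=D_{\mathcal U}(a'b)$, which proves (8).

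Now start from the empty sequence, and at step $k=1,2,\dots$ append $g(v_k)$ and then extend by (8). The result is an infinite list $a$ of all of $|\mathcal S|$. On the environment $D_{\mathcal S}(a)$, $\Psi$ fails to answer $r$ infinitely often, contrary to hypothesis. ■

This completes the proof. The two italicized steps also yield a counterpart of OSW's Corollary (41).

(9) COROLLARY: $\theta$ is detectable in $\mathrm{MOD}_C(T)$ iff for every $\mathcal S\in\mathrm{MOD}_C(T)$ and every complete assignment $g$ to $\mathcal S$, one of $\theta,\neg\theta$ is deducible from $T\cup\Delta(\mathcal S,g)$.

## 4 One-sided detection and uncountable structures

OSW prove two variants of their theorem, numbered (10) and (47) in their paper. Neither is needed above, and both follow quickly.

(10) DEFINITION: $\Psi$ *t-detects* $\theta$ in a class $\mathcal K$ of countable structures if, for each $\mathcal S\in\mathcal K$ and each environment $e$ for $\mathcal S$, $\Psi$ stabilizes to $t$ on $e$ exactly when $\mathcal S\models\theta$.

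(11) THEOREM: There is an oracle machine $M_1$ such that for all $T$ and $\theta$, $M_1^T$ is total, and $M_1^T$ t-detects $\theta$ in $\mathrm{MOD}_C(T)$ provided that some scientist does.

PROOF: Let $M_1$ select an inference as $M$ does, but only among those with conclusion $\theta$. It answers $t$ if $\sigma$ is nonempty and some inference is selected both at $\sigma$ and at $\sigma$ without its last member. Otherwise it answers $f$.

Take $\mathcal S,g,e$ as in the proof of (4). If $\mathcal S\models\theta$, the second italicized step, with $r=t$, applies unchanged to a scientist that t-detects $\theta$. It gives a grounded inference with conclusion $\theta$. The selection is then eventually constant, so $M_1^T$ stabilizes to $t$. If $\mathcal S\models\neg\theta$, no inference with conclusion $\theta$ is grounded. Each is therefore selected only finitely often, so $M_1^T$ does not stabilize to $t$. ■

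For the second variant, let $\mathrm{MOD}(T)$ consist of the models of $T$ of all cardinalities. An assignment to $\mathcal S$ is *elementary* if its range is the universe of an elementary substructure of $\mathcal S$.

(12) DEFINITION: $\Psi$ *strongly detects* $\theta$ in $\mathcal K$ if, for each $\mathcal S\in\mathcal K$ and on each environment for $\mathcal S$ via an elementary assignment, it stabilizes to the truth-value of $\theta$ in $\mathcal S$.

(13) THEOREM: Let $M$ be the machine of Theorem (4). For all $T$ and $\theta$, $M^T$ strongly detects $\theta$ in $\mathrm{MOD}(T)$ provided that some scientist does.

PROOF: Complete assignments are elementary, so the hypothesis makes $\theta$ detectable in $\mathrm{MOD}_C(T)$. Let $e$ be an environment for $\mathcal S\in\mathrm{MOD}(T)$ via an elementary assignment $g$. The range of $g$ forms a countable model $\mathcal S_0$ of $T$ that agrees with $\mathcal S$ on $\theta$, and $e$ is an environment for $\mathcal S_0$. Apply Theorem (4). ■
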